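# A Short Proof of a Corrected Error Bound for Sparse Mirror Descent TD

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the error bound of Mahadevan and Liu for sparse mirror-descent temporal-difference (TD) learning. The bound is false as printed, already for a Markov decision process with one state, so it cannot be proved in that form. A corrected bound is established with the same four terms and the same factor $1/(1-\gamma)$. The proof is self-contained and consists of a telescoping sum, a completed square and a triangle inequality. It covers one-step updates from independent on-policy samples, and a second theorem extends it to a single trajectory with eligibility traces. Both theorems concern a randomly stopped or averaged iterate. Small counterexamples show why the formula has to change.

*Sparse mirror-descent TD* [ML12, Algorithm 2] estimates a value function $V$ by taking a TD step on dual weights, truncating them, and applying the $p$-norm link function. Theorem 1 of [ML12], repeated in [M+14], asserts that after $N$ steps of size $\alpha$ the estimate $\hat V=\Phi w_N$ satisfies

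$$\|V-\hat V\|\le\frac1{1-\gamma}\left(\|V-\Pi V\|+f(\Pi V,\beta)+(M-1)P(0)+\frac{M\|w^*\|_1^2}{\alpha N}\right).\tag{1}$$

Here $\Pi$ projects onto the span of the $d$ features, $w^*$ minimizes $\|\Pi V-\Phi w\|^2+\beta\|w\|_1$, and $f$ is the error of that fit (squared in the definition in [ML12], unsquared in the proof). The remaining quantities are $P(0)=\frac1N\sum_i\Pi V(s_i)^2$ and $M=1/(1-2\alpha(p-1)e)$, with $e=d^{p/2}$. The only argument for (1) known to us is the original one. It treats $\hat V$ as an exact fixed point and imports a guarantee for the regression method SMIDAS [SST11]. However, a finite iterate need not be a fixed point. Moreover, the imported guarantee concerns the expected *squared* loss of a *randomly chosen* iterate.

Inequality (1) fails (Section 4), and what we prove is a corrected statement. Its last two terms stand under a square root. The penalty defining $w^*$ is $2\beta$, which matches the truncation that the algorithm performs. The quantity $P(0)$ is replaced by one that includes the sampling noise and the part of $V$ outside the span. Finally, the error is measured in root mean square at a random stopping time. We make no claim about the last iterate at a prescribed time.

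## 1 Technical Background

### 1.1 Reinforcement Learning

Fix a policy in a finite Markov decision process (MDP). It gives a transition matrix $P$, a stationary distribution $\mu$ assumed positive, and rewards $r(s,s')$. For a discount $0\le\gamma<1$, the value function solves $V=TV$, where $TW(s)=\sum_{s'}P(s,s')(r(s,s')+\gamma W(s'))$. For functions of the state, put $\langle g,h\rangle=\sum_s\mu(s)g(s)h(s)$ and $\|g\|^2=\langle g,g\rangle$. Jensen's inequality and stationarity give $\|Pg\|\le\|g\|$ [TV97].

The feature matrix $\Phi$ has rows $\phi(s)^T\in[-1,1]^d$ and may have any rank. The sampling noise is

$$\sigma^2=\mathbb E\,\big(r(s,s')+\gamma V(s')-V(s)\big)^2,\qquad s\sim\mu,\quad s'\sim P(s,\cdot).$$

If rewards depend only on $s$, then $\sigma^2=\gamma^2(\|V\|^2-\|PV\|^2)\le\|V\|^2$.

### 1.2 The $p$-norm Link Function

Let $2\le p<\infty$ and $\Psi(\theta)=\frac12\|\theta\|_p^2$. The link $\nabla\Psi$ has coordinates $\operatorname{sign}(\theta_j)|\theta_j|^{p-1}/\|\theta\|_p^{p-2}$, with $\nabla\Psi(0)=0$, so it preserves signs. Away from the origin the Hessian is positive semidefinite and scale invariant. At $\|\theta\|_p=1$, Hölder's inequality gives

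$$v^T\nabla^2\Psi(\theta)v=(p-1)\sum_j|\theta_j|^{p-2}v_j^2-(p-2)\big(v^T\nabla\Psi(\theta)\big)^2\le(p-1)\|v\|_p^2.$$

Integrating along a segment yields two standard estimates, the second by Cauchy–Schwarz for the Hessian:

$$\Psi(\theta+v)\le\Psi(\theta)+v^T\nabla\Psi(\theta)+\tfrac{p-1}2\|v\|_p^2,\tag{2}$$

$$\big|a^T(\nabla\Psi(\theta+v)-\nabla\Psi(\theta))\big|\le(p-1)\|a\|_p\|v\|_p.\tag{3}$$

### 1.3 Regularized Projection

**Definition 1:** From now on, $w^*$ is a minimizer of $\|\Pi V-\Phi w\|^2+2\beta\|w\|_1$, where $\beta\ge0$. Set

$$f=\|\Pi V-\Phi w^*\|,\qquad b=V-\Phi w^*,\qquad A=\|b\|.$$

By Pythagoras, $w^*$ also minimizes $\|V-\Phi w\|^2+2\beta\|w\|_1$. The triangle inequality and comparison with $w=0$ give

$$A\le\|V-\Pi V\|+f,\qquad A\le\|V\|.\tag{4}$$

The first-order optimality condition at $w^*$ is

$$\langle b,\Phi(w-w^*)\rangle\le\beta(\|w\|_1-\|w^*\|_1)\quad\text{for all }w.\tag{5}$$

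## 2 Framework: Sparse Mirror Descent TD

Algorithm 1 restates the method of [ML12]. We write the eligibility trace in its usual form, which is the one described in the text of that paper. The zero initialization, constant stepsize, feature normalization and random output are the conventions of [SST11].

---

**Algorithm 1** Sparse Mirror Descent TD($\lambda$), randomly stopped

Given $\alpha>0$ and $\lambda\in[0,1]$, set $\theta_0=w_0=e_{-1}=0$. For $t=0,\dots,N-1$:

1. Observe a transition $(s_t,s_t')$ and set $e_t=\gamma\lambda e_{t-1}+\phi(s_t)$.
2. With $V_t=\Phi w_t$, compute $\delta_t=r(s_t,s_t')+\gamma V_t(s_t')-V_t(s_t)$.
3. Set $\tilde\theta=\theta_t+\alpha\delta_te_t$.
4. Set $\theta_{t+1,j}=\operatorname{sign}(\tilde\theta_j)\max(0,|\tilde\theta_j|-\alpha\beta)$ for each $j$.
5. Set $w_{t+1}=\nabla\Psi(\theta_{t+1})$.

Return $\hat V=V_J$, with $J$ uniform on $\{0,\dots,N-1\}$ and independent of the data.

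---

We use the constants

$$\eta=\alpha(p-1)d^{2/p},\qquad \ell=1/(1-\gamma\lambda),$$

and note that $\|e_t\|_p\le\ell d^{1/p}$. Each iterate takes finitely many values, so all expectations below are finite.

## 3 Convergence Analysis

**Definition 2:** For a random sequence $Z_t$, let $[Z_t]=\big(\frac1N\sum_{t=0}^{N-1}\mathbb EZ_t^2\big)^{1/2}$, which is an $L^2$ norm. Set

$$h_t=V_t-V,\qquad g_t=V_t-\Phi w^*=h_t+b,\qquad H=[\|h_t\|],\qquad G=[\|g_t\|].$$

The quantity to be bounded is $H=(\mathbb E\|V-\hat V\|^2)^{1/2}$. The triangle inequality gives $H\le A+G$. By convexity, every bound on $H$ also holds when $\hat V$ is replaced by the average of $V_0,\dots,V_{N-1}$.

**Lemma 1** For every sequence of transitions,

$$0\le\frac{\|w^*\|_1^2}{\alpha}+\sum_{t=0}^{N-1}\Big(2\delta_te_t^T(w_t-w^*)-2\langle b,g_t\rangle+\eta\ell^2\delta_t^2\Big).\tag{6}$$

**Proof:** Since the link preserves signs, truncation has the form $\theta_{t+1}=\tilde\theta-\alpha\beta z$ with $\|z\|_\infty\le1$ and $z^Tw_{t+1}=\|w_{t+1}\|_1$. Convexity of $\Psi$ then gives $\Psi(\theta_{t+1})\le\Psi(\tilde\theta)-\alpha\beta\|w_{t+1}\|_1$. Hence, by (2), the potential $K_t=\Psi(\theta_t)-\theta_t^Tw^*$ satisfies

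$$\frac{K_{t+1}-K_t}{\alpha}\le\delta_te_t^T(w_t-w^*)+\tfrac12\eta\ell^2\delta_t^2+\beta(\|w^*\|_1-\|w_{t+1}\|_1).$$

Sum over $t$. On the left, $K_0=0$ and $K_N\ge\frac12\|\theta_N\|_p^2-\|\theta_N\|_p\|w^*\|_1\ge-\frac12\|w^*\|_1^2$. On the right, replacing $\|w_{t+1}\|_1$ by $\|w_t\|_1$ can only increase the sum, because $w_0=0$. Now apply (5). ∎

### 3.1 Independent Samples

The argument in [ML12] uses the one-step Bellman operator and a regression theorem for independent samples. We begin with that setting.

**Theorem 1** Let $\lambda=0$ and $\eta<1$. Suppose the transitions are independent, with $s_t\sim\mu$ and $s_t'\sim P(s_t,\cdot)$. Then

$$H\le\frac{A+\sqrt B}{1-\gamma},\qquad B=\frac{\eta}{1-\eta}(A^2+\sigma^2)+\frac{\|w^*\|_1^2}{\alpha N}.\tag{7}$$

In particular, if the constant $M$ in (1) is finite and positive, and $P_0=\frac12(\|V\|^2+\sigma^2)$, then

$$\big(\mathbb E\|V-\hat V\|^2\big)^{1/2}\le\frac1{1-\gamma}\left(\|V-\Pi V\|+f+\sqrt{(M-1)P_0+\frac{M\|w^*\|_1^2}{\alpha N}}\right).\tag{8}$$

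**Proof:** Let $\xi_t=r(s_t,s_t')+\gamma V(s_t')-V(s_t)$, which has mean zero given $s_t$. Fix $t$ and write

$$x=g_t(s_t),\qquad y=h_t(s_t'),\qquad n=\xi_t+b(s_t).$$

The definition of the TD error says that $x+(\delta_t-n)=\gamma y$. Square this identity, and then maximize $\eta\delta^2-(\delta-n)^2$ over $\delta$:

$$\begin{aligned}2\delta_tx-2nx+\eta\delta_t^2&=\gamma^2y^2-x^2+\eta\delta_t^2-(\delta_t-n)^2\\&\le\gamma^2y^2-x^2+\frac{\eta}{1-\eta}n^2.\end{aligned}\tag{9}$$

Given the earlier transitions, both $s_t$ and $s_t'$ have law $\mu$. The conditional means of $nx$, $x^2$, $y^2$ and $n^2$ are therefore $\langle b,g_t\rangle$, $\|g_t\|^2$, $\|h_t\|^2$ and $A^2+\sigma^2$. Since $e_t=\phi(s_t)$ and $\ell=1$, the left side of (9) has the same expectation as the summand in (6). Thus

$$G^2\le\gamma^2H^2+B.$$

It follows that $H\le A+G\le A+\gamma H+\sqrt B$, which is (7).

Finally, $d^{2/p}\le d^{p/2}$ gives $2\eta/(1-\eta)\le M-1$, and in particular $M\ge1$. Together with (4), this yields (8). ∎

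### 3.2 A Single Trajectory with Eligibility Traces

Along a trajectory, some dependence on mixing is unavoidable (Example 4). Lemma 1 still applies, and the only additional work is to control the correlation between weights and states.

**Theorem 2** Let $\lambda\in[0,1]$, and let the samples follow the chain, with $s_0\sim\mu$ and $s_t'=s_{t+1}$. Suppose that $|P^\tau(s,s')-\mu(s')|\le\epsilon\mu(s')$ for all $s,s'$ and some integer $\tau\ge1$. Put

$$\nu=\epsilon\ell+\eta\ell^2(\tau+\ell),\qquad\kappa=9\sqrt\nu.$$

If $\kappa<1-\gamma$, then

$$H\le\frac1{1-\gamma-\kappa}\left(\|V-\Pi V\|+f+\kappa(\|V\|+\sigma+\beta)+\frac{\|w^*\|_1}{\sqrt{2\alpha N}}\right).\tag{10}$$

For a fixed irreducible aperiodic chain one can take $\epsilon=\eta$ and $\tau=O(\log(1/\eta))$. Then $\kappa=O(\sqrt{\eta\log(1/\eta)})$ as $\eta\to0$.

**Proof:** Note that $\nu<1/81$. Set $c=\gamma\lambda$, $L=H+\|V\|+\sigma+\beta$, and $\rho_t=TV_t-V_t=(\gamma P-I)h_t$. Extend the iterates by $w_t=0$ for $t<0$. For every lag $j\ge0$,

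$$[\|h_{t-j}\|]\le H+\|V\|,\qquad[\|g_{t-j}\|]\le2L,\qquad[\|\rho_{t-j}\|]\le2L.\tag{11}$$

Given $w_m$, each state $s_i$ with $i\ge\max(0,m+\tau)$ has a law between $(1-\epsilon)\mu$ and $(1+\epsilon)\mu\le2\mu$. For $m>0$ this follows from the mixing assumption, and for $m\le0$ from stationarity.

*Movement of the iterates.* By (3), $\|V_{t+1}-V_t\|_\infty\le\eta\ell(|\delta_t|+\beta)$. So $\Delta_{t,j}=\|V_t-V_{t-j}\|_\infty$ satisfies $[\Delta_{t,j}]\le j\eta\ell([\delta_t]+\beta)$. Replacing $h_t$ by $h_{t-\tau}$ in $\delta_t=\xi_t+\gamma h_t(s_{t+1})-h_t(s_t)$ gives

$$[\delta_t]+\beta\le\sigma+\beta+2\sqrt2\,(H+\|V\|)+2[\Delta_{t,\tau}]\le3L+\tfrac14([\delta_t]+\beta).$$

Therefore

$$[\delta_t]+\beta\le4L,\qquad[\Delta_{t,j}]\le4j\eta\ell L.\tag{12}$$

*Removing the correlation.* Since $\mathbb E(\delta_t\mid s_0,\dots,s_t)=\rho_t(s_t)$,

$$\mathbb E\,\delta_te_t^T(w_t-w^*)=\sum_{k=0}^tc^k\,\mathbb E\,g_t(s_{t-k})\rho_t(s_t).$$

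We compare each term with its stationary counterpart, through

$$D_k=\frac1N\sum_{t=k}^{N-1}\mathbb E\Big(g_t(s_{t-k})\rho_t(s_t)-\langle g_t,P^k\rho_t\rangle\Big).$$

Put $j=k+\tau$, $m=t-j$ and $\Delta=\Delta_{t,j}$. With $g_m,\rho_m$ in place of $g_t,\rho_t$, the Markov property and the mixing assumption bound the summand by $\epsilon\,\mathbb E(\|g_m\|\|\rho_m\|)$. Since $\|g_t-g_m\|_\infty=\Delta$ and $\|\rho_t-\rho_m\|_\infty\le2\Delta$, this replacement changes the expression inside the expectation by at most

$$\Delta\big(|\rho_m(s_t)|+2|g_m(s_{t-k})|+\|\rho_m\|+2\|g_m\|\big)+4\Delta^2.$$

Apply Cauchy–Schwarz, (11) and (12), using $6\sqrt2+6\le15$:

$$D_k\le4\epsilon L^2+15L[\Delta_{t,j}]+4[\Delta_{t,j}]^2\le\big(4\epsilon+60j\eta\ell+64(j\eta\ell)^2\big)L^2.$$

The sums of $c^k$, $c^k(k+\tau)$ and $c^k(k+\tau)^2$ over $k\ge0$ are at most $\ell$, $\ell(\tau+\ell)$ and $2\ell(\tau+\ell)^2$, respectively. Hence

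$$\sum_kc^kD_k\le(60\nu+128\nu^2)L^2\le62\nu L^2.$$

*The stationary term.* We have $\sum_{k=0}^tc^kP^k(\gamma P-I)=Q_t-I$, where

$$Q_t=(\gamma-c)\sum_{k=0}^{t-1}c^kP^{k+1}+\gamma c^tP^{t+1}.$$

The coefficients of $Q_t$ are nonnegative and sum to at most $\gamma$, because $0\le\gamma-c\le\gamma(1-c)$. As $h_t+b=g_t$,

$$\sum_{k=0}^tc^k\langle g_t,P^k\rho_t\rangle-\langle b,g_t\rangle\le\gamma\|g_t\|\|h_t\|-\|g_t\|^2.$$

Take expectations in (6), divide by $2N$, and use $\frac12\eta\ell^2[\delta_t]^2\le8\nu L^2$. The result is

$$G^2\le\gamma GH+70\nu L^2+\frac{\|w^*\|_1^2}{2\alpha N}.$$

Thus $G\le\gamma H+\kappa L+\|w^*\|_1/\sqrt{2\alpha N}$. Combining this with $H\le A+G$ and (4) proves (10). ∎

## 4 Counterexamples: Discrete MDPs

All four examples have $\lambda=0$. The first three use the single feature $\phi\equiv1$, so the link is the identity and $e=1$. They apply under either sampling model, with $0<2\alpha(p-1)<1$, and each refutes (1).

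**Example 1 (the square root).** Take one state of value $v\in(0,1)$, and let $\beta=v^2$. The weights stay in $[0,v]$ and truncation only lowers them. So $v-w_t\ge(1-\alpha)^Nv$ for all $t\le N$. On the other hand, $P(0)=v^2$, $|w^*|\le v$ and $f\le v^2$. This holds for either penalty, $\beta$ or $2\beta$, and whether or not $f$ is squared. The right side of (1) is therefore at most

$$\frac{Mv^2}{1-\gamma}\Big(1+\frac1{\alpha N}\Big).$$

For every $\gamma,p,\alpha,N$, inequality (1) fails once $v$ is small. Neither random stopping nor a larger constant factor repairs it. For instance, with $\gamma=0$, $p=2$, $\alpha=1/4$, $N=4$ and $v=0.01$, the error exceeds $0.003$ and the claimed bound is at most $0.0004$.

**Example 2 (the term $P(0)$).** Take states $\pm1$, all transition probabilities $1/2$, $\gamma=0$ and $\beta<1$. Let the reward be either $r(s,s')=s'$ or $r(s,s')=s$. In both cases $\tilde\theta=(1-\alpha)w_t\pm\alpha$ with a fresh fair sign. One of these two values has modulus at least $\alpha$, so $w_{t+1}\ne0$ with probability at least $1/2$.

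For the first reward, $V=0$, so the right side of (1) is $0$ while the error is $|w_N|$. For the second, $V(s)=s$ and $\Pi V=0$, so the right side is $1$ while the error is $\sqrt{1+w_N^2}$. Even under a square root, then, $P(0)$ must account both for the noise and for $V-\Pi V$.

**Example 3 (the penalty $2\beta$).** Take one state of value $1$, and $0<\beta<1-\gamma$. The update is $w_{t+1}=w_t+\alpha((1-\gamma)(1-w_t)-\beta)$, so every iterate has error at least $\beta/(1-\gamma)$. The printed penalty gives $f\le\beta/2$. With $\alpha=N^{-1/2}$ the other terms vanish as $N\to\infty$, and (1) fails.

Definition 1 instead gives $f=A=\beta$, and (7) is asymptotically an equality. So the coefficient of $f$ in (8) is optimal, and $f$ cannot be replaced by its square.

**Example 4 (mixing).** Take two states with indicator features and unit rewards. Let $\gamma=\beta=0$, $p=2$ and $\alpha=N^{-1/2}$, and let the chain switch states with probability $N^{-2}$. With probability at least $1-1/N$ the trajectory misses one state, and then every iterate has error at least $1/\sqrt2$. The right sides of (1) and (8) both tend to zero. Thus Theorem 1 does not carry over to trajectories without a mixing term.

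## 5 Comparison of Analyses

The argument of [ML12] has three main ingredients: nonexpansiveness of the regularized projection, from the analysis of Lasso-TD [GLMH11]; a contraction and fixed-point claim for an empirical projection; and the SMIDAS theorem [SST11]. The proof of Theorem 1 uses none of them. It compares the iterates directly with the regression solution $w^*$. The optimality condition (5) absorbs the penalty, and identity (9) supplies both the factor $\gamma$ and the noise estimate. No fixed point has to be constructed, no bound on the iterates is needed, and the stepsize condition does not involve $\gamma$.

Several of the tools are borrowed. The potential in Lemma 1 is the usual one for $p$-norm algorithms [Gen03], and its treatment of truncation follows [SST11] and composite mirror descent [DSST10]. Completing the square in the prediction error is familiar from least-mean-squares filtering [KWH06]. The closing step, which absorbs $\gamma H$ into the left side, is the standard one for projected Bellman equations [TV97, GLMH11, ML12].

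Among finite-time results, the closest precedent is the analysis of Euclidean, unregularized TD in the style of stochastic gradient descent [BRS18]. Freezing the weights one mixing time in the past, as in Theorem 2, is a standard device [BRS18, SY19, Mit24]. For Euclidean TD(0), trajectory bounds that need neither projection nor a feature eigenvalue are due to Lee and Orabona [LO25, LO26]. Asymptotic convergence of mirror-descent TD is studied in [Yu17].

## 6 Summary and Future Work

The printed error bound for sparse mirror-descent TD is false. Its corrected form (8) follows from one potential inequality and one algebraic identity, and the same potential inequality handles trajectories and eligibility traces. The examples justify the changes to the formula, but they do not show that random stopping is necessary. We leave open whether (8) holds for the last iterate under independent sampling.
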